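# A Note on the Convergence Threshold of the Three-term Hestenes-Stiefel Method with the Armijo Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Zhou [Adv. Model. Optim., 14 (2012)] proved that the original three-term Hestenes-Stiefel (THS) method with the strong Wolfe line search converges for convex $C^2$ functions with a bounded level set. We ask how much convexity is needed when the stepsize is found by Armijo backtracking. Consider convex functions of at least two variables that are uniformly convex of degree $p\ge2$ on a bounded level set. We show that convergence is guaranteed for $C^2$ functions if and only if $p\le4$, and for functions with a $\nu$-Hölder gradient if and only if $p<(1+\nu)^2$. The method converges for every real-analytic convex function with a bounded level set. In contrast, for some strictly convex $C^\infty$ function on the plane with bounded level sets, it converges to a nonstationary point from an open set of starting points.

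**Keywords.** The THS method, Armijo line search, uniform convexity, global convergence, counterexample.

**AMS subject classification 2020.** 65K05, 90C25, 90C30.

## 1 Introduction

This note concerns the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f:R^n\to R$ is convex and has a continuous gradient $g$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

The three-term Hestenes-Stiefel (THS) method of Zhang, Zhou and Li [9] uses the direction

$$d_k=\begin{cases}-g_k, & \text{if } k=0,\\ -g_k+\beta_k^{HS}d_{k-1}-\theta_k y_{k-1}, & \text{if } k\ge1,\end{cases} \tag{1.2}$$

with

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

Since $g_k^Td_k=-\|g_k\|^2$ for any stepsizes, the method can be run with plain backtracking. For strongly convex functions its convergence was established in [9], and Cheng and Zhang [3] showed that the standard Armijo line search suffices. Zhang and Zhou [10] removed strong convexity. They proved convergence for convex $C^2$ functions with a bounded level set, but their argument relies on the strong Wolfe curvature condition.

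With exact line searches, (1.2) is the Hestenes-Stiefel direction, and the method can then fail on nonconvex functions; see Powell [8] and Diao [5]. Smooth convex counterexamples for other methods were given by Bolte and Pauwels [1]. Liu et al. [6] recently found a sharp smoothness threshold for the DFP method with Wolfe steps in the plane. We know of no convex counterexample for the THS method, and of no convergence theorem for it with Armijo steps beyond the strongly convex case.

Our aim is to locate the point between strong convexity and convexity at which backtracking stops working. Recall that $f$ is *uniformly convex of degree* $p\ge2$ on a convex set $S$ if, for some $\mu>0$,

$$(g(x)-g(x'))^T(x-x')\ge\mu\|x-x'\|^p,\quad \forall x,x'\in S. \tag{1.3}$$

The case $p=2$ is strong convexity. Let $n\geq2$ and let (1.3) hold on a bounded initial level set. For every choice of the Armijo parameters we obtain the following answer.

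| Smoothness of $f$ | Convergence is guaranteed |
|---|---|
| $\nu$-Hölder gradient, $0<\nu\le1$ | if and only if $p<(1+\nu)^2$ |
| $C^2$ | if and only if $p\le4$ |
| $C^\infty$ | for every $p$, but not under strict convexity alone |
| real-analytic | without assuming (1.3) |

For $C^r$ functions with an integer $r\ge3$, we prove convergence when $p\le2r$ and give counterexamples when $p>r^2$. The range in between is left open. Section 2 contains the convergence theorems and a complexity bound, and Section 3 contains the counterexamples.

## 2 Convergence properties

Fix $\delta,\rho\in(0,1)$. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots, \tag{2.1}$$

where $d_k$ is given by (1.2) and $\alpha_k$ is the largest number in $\{1,\rho,\rho^2,\ldots\}$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{2.2}$$

We suppose that $g_k\ne0$ for all $k$, since otherwise the method stops at a minimizer.

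For real $r>1$, write $r=m+\nu$ with an integer $m\geq 1$ and $0<\nu\le1$. Let $\mathrm{Lip}(r)$ be the class of $C^m$ functions whose derivatives of order $m$ are $\nu$-Hölder continuous on bounded sets. Thus $\mathrm{Lip}(2)$ consists of the functions with a locally Lipschitz gradient, and $C^r\subset\mathrm{Lip}(r)$ for integer $r$.

**Assumption 2.1**

(i) $f$ is convex and $\Omega_0=\{x\in R^n\mid f(x)\le f(x_0)\}$ is bounded;

(ii) $f$ is uniformly convex of degree $p\ge2$ on $\Omega_0$;

(iii) $f\in\mathrm{Lip}(r)$ for some $r>1$.

Under this assumption $f$ has a unique minimizer $x^*$. Put $q=\min\{r,2\}$ and

$$b_k=s_k^Ty_k,\qquad \Delta_k=\alpha_k\|g_k\|^2,\qquad Q_k=\frac{\|d_k\|}{\|g_k\|}.$$

We have $b_k\ge\mu\|s_k\|^p>0$, so (1.2) is well defined. The identity $g_k^Td_k=-\|g_k\|^2$ and (2.2) give

$$Q_k\ge1,\qquad \sum_{k=0}^\infty\Delta_k<\infty. \tag{2.3}$$

We shall use the nonnegative convex function

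$$B_k(x)=f(x)-f(x_k)-g_k^T(x-x_k).$$

Integration of (1.3), convexity and (2.2) yield

$$\frac{\mu}{p}\|s_k\|^p\le B_k(x_{k+1})\le\min\{b_k,\Delta_k\}. \tag{2.4}$$

In particular, $s_k\to0$ and $b_k\to0$. Below, $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line.

The first lemma bounds the new direction. Its proof includes the standard Hölder version of the inequality $\|y_k\|^2\le Cs_k^Ty_k$ used in [7, 10].

**Lemma 2.1.** *Under Assumption 2.1, for all $k$,*

$$Q_{k+1}\le C\|s_k\|b_k^{-1/q}=C\,\frac{\Delta_kb_k^{-1/q}}{\|g_k\|}\,Q_k. \tag{2.5}$$

*Proof.* By (1.2), $d_{k+1}=-g_{k+1}+K_kg_{k+1}$, where $K_k=(s_ky_k^T-y_ks_k^T)/b_k$. This matrix is skew-symmetric, and its spectral norm satisfies $1+\|K_k\|^2=\|s_k\|^2\|y_k\|^2/b_k^2$. Hence

$$Q_{k+1}\le\|s_k\|\|y_k\|/b_k.$$

The numbers $t=b_k^{1/q}$ are bounded, $g$ is $(q-1)$-Hölder on bounded sets, and $\nabla B_k(x_{k+1})=y_k$. Therefore (2.4) gives

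$$0\le B_k\big(x_{k+1}-ty_k/\|y_k\|\big)\le b_k-t\|y_k\|+Ct^q.$$

Thus $\|y_k\|\le Cb_k^{1-1/q}$, which proves the inequality in (2.5). The equality follows from $\|s_k\|=Q_k\Delta_k/\|g_k\|$. □

The next lemma replaces the curvature condition. A rejected trial step shows that $f$ bends somewhere along the search line, and smoothness limits how much of the bending can lie beyond the accepted point. Comparison with a Taylor polynomial in this way is familiar from the study of convex functions of finite type [2].

**Lemma 2.2.** *Under Assumption 2.1, whenever $\alpha_k<1$,*

$$\Delta_k\le C(b_k+\eta_k\|s_k\|^r), \tag{2.6}$$

*where $\{\eta_k\}$ is bounded. If $r$ is an integer and $f\in C^r$, one can take $\eta_k\to0$.*

*Proof.* Let $P_k$ be the Taylor polynomial at $0$ of $t\mapsto B_k(x_k+ts_k)$. We take degree $m$ in general, and degree $r$ when $r$ is an integer and $f\in C^r$. Since $s_k\to0$,

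$$|B_k(x_k+ts_k)-P_k(t)|\le\eta_k\|s_k\|^r,\quad 0\le t\le1/\rho,$$

with $\eta_k$ as stated. For $t\in[0,1]$, convexity and (2.4) give $0\le B_k(x_k+ts_k)\le b_k$. All norms on the polynomials of a fixed degree are equivalent, so $|P_k(1/\rho)|\le C\max_{[0,1]}|P_k|$. It follows that

$$B_k(x_k+s_k/\rho)\le C(b_k+\eta_k\|s_k\|^r).$$

If $\alpha_k<1$, then $\alpha_k/\rho$ violates (2.2). This means that the left side exceeds $(1-\delta)\Delta_k/\rho$. □

These two estimates give global convergence.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and that either*

(a) *$p<r\min\{r,2\}$, or*

(b) *$r\ge2$ is an integer, $f\in C^r$ and $p\le2r$.*

*Then the sequence defined by (1.2), (2.1) and (2.2) converges to $x^*$.*

*Proof.* Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. Then $\alpha_k\to0$ by (2.3), so (2.6) holds for all large $k$. Together with (2.5) and $b_k\ge\mu\|s_k\|^p$, it gives

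$$\frac{Q_{k+1}}{Q_k}\le\frac C\epsilon\Big(b_k^{1-1/q}+\eta_k\|s_k\|^{r-p/q}\Big).$$

In both cases the right side tends to zero. Hence $Q_k\to0$, contrary to (2.3).

Thus $\liminf\|g_k\|=0$, and $x^*$ is an accumulation point. Since $f(x_k)$ decreases, it tends to $f(x^*)$. Every accumulation point of the bounded sequence $\{x_k\}$ therefore equals $x^*$. □

**Corollary 2.1.** *If $f$ is convex and real-analytic on $R^n$ and $\Omega_0$ is bounded, then the sequence defined by (1.2), (2.1) and (2.2) converges to the unique minimizer of $f$.*

*Proof.* Let $x\in\Omega_0$ and $\|u\|=1$. The analytic function $t\mapsto f(x+tu)$ is not affine, because $\Omega_0$ contains no half-line. So one of its derivatives of order at least two is nonzero at $0$. By compactness there is an integer $p\geq2$ such that $\sum_{j=2}^p|\partial_u^jf(x)|\ge c$ for all such $x$ and $u$.

The function $B(t)=f(x+tu)-f(x)-tg(x)^Tu$ is nonnegative and nondecreasing for $t\ge0$. Equivalence of norms, applied to its Taylor polynomial of degree $p$, gives

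$$B(t)=\max_{[0,t]}B\ge ct^p-Ct^{p+1},\quad 0\le t\le1,$$

uniformly in $x$ and $u$. By monotonicity there is $\mu>0$ with $B(t)\ge\mu t^p$ for $0\le t\le\operatorname{diam}\Omega_0$. Since $tB'(t)\ge B(t)$, (1.3) holds on $\Omega_0$. Now apply Theorem 2.1 with $r=p$. □

We turn to the speed of convergence.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds with $p<qr$. Define $\kappa\ge2$ and $a\ge0$ by*

$$\frac1\kappa=1-\frac{\max\{1,p/r\}}{q},\qquad a=\frac{\kappa(p-1)}p-1.$$

*Then, for fixed $f$ and $x_0$, the number of indices with $f(x_k)-f(x^*)>\epsilon$ is $O(\epsilon^{-a}\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* If $\alpha_k<1$, then (2.6) gives $\Delta_k\le Cb_k^{\min\{1,r/p\}}$, and (2.5) becomes

$$Q_{k+1}/Q_k\le C\Delta_k^{1/\kappa}/\|g_k\|.$$

Call $k$ *good* if $\alpha_k=1$ or $Q_{k+1}>Q_k/2$. The index $0$ is good because $Q_0=1$. Every good index satisfies

$$\Delta_k\ge c\|g_k\|^\kappa. \tag{2.7}$$

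For $\alpha_k=1$ this holds because $\kappa\ge2$ and $\{g_k\}$ is bounded.

Let $e_k=f(x_k)-f(x^*)$. By convexity and (1.3),

$$e_k\le\|g_k\|\|x_k-x^*\|\le C\|g_k\|^{p/(p-1)}. \tag{2.8}$$

Hence $e_{k+1}\le e_k-ce_k^{1+a}$ at good indices. If $a>0$, this implies $e_{k+1}^{-a}\ge e_k^{-a}+ac$. So the number of good indices with $e_k>\epsilon$ is $O(\epsilon^{-a})$ if $a>0$, and $O(\log(1/\epsilon))$ if $a=0$.

At each of the other indices, $Q_k$ is at least halved. A good index $k$ is therefore followed by at most $\log_2Q_{k+1}$ consecutive indices that are not good. By (2.5) and (2.7),

$$Q_{k+1}\le C\|s_k\|^{1-p/q},\qquad \|s_k\|\ge\Delta_k/\|g_k\|\ge c\|g_k\|^{\kappa-1}.$$

If $e_k>\epsilon$, these bounds and (2.8) give $\log_2Q_{k+1}=O(\log(1/\epsilon))$, which settles the case $a>0$. If $a=0$, then $p=q=2$ and $Q_{k+1}$ is bounded, which settles the remaining case. □

For even $p\ge4$ and $r\ge p$, the exponent is $a=1-2/p$, and it cannot be lowered. Indeed, for $f(x)=x^p$ on $R$ and small $x_0>0$, the method reads $x_{k+1}=x_k-px_k^{p-1}$, and $f(x_k)$ has exact order $k^{-p/(p-2)}$.

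## 3 Nonconvergence examples

As in Powell's example [8], we first prescribe the iterates and gradients and then build the function. Here the iterates are the vertices of a convex polygonal line, which lets us assign the gradients one at a time without losing convexity.

We work in $R^2$, write $x=(\xi,z)$, and set

$$u(t)=(\cos t,\sin t)^T,\qquad v(t)=(\sin t,-\cos t)^T,\qquad \bar g=(0,1)^T.$$

Suppose that the signed angle from $d_k$ to $y_k$ is $\chi\in(-\pi/2,\pi/2)$. Then the matrix in the proof of Lemma 2.1 is $K_k=-(\tan\chi)J$, where $J$ is the rotation by $\pi/2$. So (1.2) says that

$$d_{k+1}\text{ is }-g_{k+1}/\cos\chi\text{ rotated through the angle }\chi. \tag{3.1}$$

Let $\lambda>0$ be small. We treat two cases together, defining for $k\ge1$:

- Case A ($r>1$ and $p\ge\max\{2,r^2\}$ given): $\sigma_k=\lambda^{(r-1)k}$ and $\epsilon_k=\lambda^{r(r-1)k}$.
- Case B: $\sigma_k=\lambda^{k^2}$ and $\epsilon_k=\lambda^{2k^3}$.

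**Lemma 3.1.** *Let $c_0=(1-\rho)/2$. For sufficiently small $\lambda$ there are numbers $\sigma_0,\epsilon_0>0$, vectors $x_k,g_k,d_k$ and stepsizes $\alpha_k$ that satisfy (1.2), (2.1) and the following conditions.*

(i) *$g_k=\bar g+\epsilon_kv(\sigma_k)$ and $0<d_k^Ty_k<(1-\delta)\|g_k\|^2$ for all $k\ge0$. Moreover, $\|g_0\|<1$ and $\sum_{k\ge0}\epsilon_k\le4/5$.*

(ii) *Each $x_k$ has positive coordinates, and $\|x_k\|\le2\lambda^k$.*

(iii) *$\alpha_0=1$. For $k\ge1$, $\alpha_k\in\{\rho,\rho^2,\ldots\}$, $\alpha_k\|g_k\|^2\le2\lambda^k\sigma_k$, and the first coordinate of $\tilde x_k=x_k+\alpha_kd_k/\rho$ is at most $-c_0\lambda^k$.*

(iv) *For $j\ne k$,*

$$v(\sigma_k)^T(x_k-x_j)\ge\tfrac12\sigma_{k+1}\max\{\|x_k-x_j\|,\ \rho\lambda^k/2\}.$$

*Proof.* All symbols $o$ and $O$ in this proof refer to $\lambda\to0$ and are uniform in $k$. In both cases, for $k\ge1$,

$$\sigma_1=o(1),\quad \epsilon_1=o(\sigma_1),\quad \frac{\sigma_{k+1}}{\sigma_k}=o(1),\quad \frac{\epsilon_{k+1}}{\epsilon_k}=o\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big).$$

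For $k\ge1$, define $g_k$ by the formula in (i), and define small angles $\gamma_k,\psi_k$ by

$$g_k=\|g_k\|u(\pi/2-\gamma_k),\qquad y_k=-\|y_k\|v(\psi_k). \tag{3.2}$$

Then $\|g_k\|=1+o(1)$, $\gamma_k=o(\sigma_k)$ and $\|y_k\|=(1+o(1))\epsilon_k$. The component of $y_k$ orthogonal to $v(\sigma_k)$ has length at most $\epsilon_{k+1}\sigma_k$, so $\psi_k=\sigma_k+o(\sigma_{k+1})$. Put

$$\varphi_k=\sum_{j\ge k}(-1)^{j-k}(\psi_j-\gamma_{j+1}),\quad k\ge1.$$

Since $\psi_j-\gamma_{j+1}=\sigma_j+o(\sigma_{j+1})$, we obtain

$$\psi_k=\varphi_k+\varphi_{k+1}+\gamma_{k+1},\qquad \varphi_k=\sigma_k-(1+o(1))\sigma_{k+1}. \tag{3.3}$$

For $k=0$, set $\varphi_0=\gamma_0=\pi/4$ and $\psi_0=\varphi_0+\varphi_1+\gamma_1$. Let $g_0$ be the point where the line through $0$ with direction $u(\pi/4)$ meets the line through $g_1$ with direction $v(\psi_0)$. Then $g_0=(1/2,1/2)^T+o(1)$, and (3.2) holds for $k=0$. Define $\epsilon_0$ and $\sigma_0$ by $g_0=\bar g+\epsilon_0v(\sigma_0)$. We have $\epsilon_0=2^{-1/2}+o(1)$ and $\sigma_0=\psi_0+O(\epsilon_1)$. Thus (3.3) also holds for $k=0$.

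Now let

$$d_k=-\frac{\|g_k\|}{\sin(\varphi_k+\gamma_k)}\,u(\varphi_k),\quad k\ge0.$$

Then $d_0=-g_0$. By (3.3), the angle from $d_k$ to $y_k$ is

$$\chi_k=\psi_k-\varphi_k-\pi/2=\varphi_{k+1}+\gamma_{k+1}-\pi/2.$$

This is also the angle from $-g_{k+1}$ to $d_{k+1}$, and $\|d_{k+1}\|=\|g_{k+1}\|/\cos\chi_k$. So (1.2) holds by (3.1). Furthermore, $\|d_k\|=(1+o(1))/\sigma_k$ for $k\ge1$, and for all $k\ge0$,

$$0<d_k^Ty_k=\|d_k\|\|y_k\|\cos\chi_k=O(\epsilon_k\sigma_{k+1}/\sigma_k)=o(1).$$

This proves (i).

Write $\ell_k=\alpha_k\|d_k\|$. Take $\alpha_0=1$, so that $\ell_0=2^{-1/2}+o(1)$. For $k\ge1$, let $\alpha_k$ be the power of $\rho$ for which $\rho\lambda^k<\ell_k\le\lambda^k$. Its exponent is positive because $\|d_k\|>1$. Define

$$x_k=\sum_{j\ge k}\ell_ju(\varphi_j).$$

Then (2.1) holds. The angles $\varphi_k$ decrease and lie in $(0,\pi/4]$, and $\|x_k\|\le(1+o(1))\ell_k$. This gives (ii). For $k\ge1$ we have $\alpha_k\|g_k\|^2=(1+o(1))\ell_k\sigma_k$, and the first coordinate of $\tilde x_k$ is at most $(1-1/\rho+o(1))\ell_k$. This gives (iii).

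Finally, $v(\sigma_k)^Tu(\varphi_i)=\sin(\sigma_k-\varphi_i)$. By (3.3), this is at least $\sigma_{k+1}/2$ for $i\ge k$ and at most $-\sigma_{k+1}/2$ for $i<k$. Hence $v(\sigma_k)^T(x_k-x_j)$ is at least $\sigma_{k+1}/2$ times the length of the polygonal line between $x_k$ and $x_j$. That length is at least $\|x_k-x_j\|$. Since the $\ell_i$ decrease, it is also at least $\ell_k\ge\rho\lambda^k/2$. This proves (iv). □

From now on $\lambda$ is fixed, and constants may depend on it. We call a function on $R^2$ *admissible* if all its level sets are bounded and

- in Case A, it belongs to $\mathrm{Lip}(r)$ and is uniformly convex of degree $p$ on every disc;
- in Case B, it is $C^\infty$ and strictly convex.

**Lemma 3.2.** *There is an admissible function $F$ such that $\nabla F(x_k)=g_k$ for all $k\ge0$ and*

$$F(x_{k+1})<F(x_k)-\delta\alpha_k\|g_k\|^2,\quad k\ge0, \tag{3.4}$$

$$F(x_k+\alpha d_k)>F(x_k),\quad k\ge1,\ \alpha\ge\alpha_k/\rho. \tag{3.5}$$

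*Proof.* We take $F(x)=\bar g^Tx+U(x)+G(x)+W(x)$, where $U,G,W$ are nonnegative and convex. The term $U$ supplies the required convexity, $G$ sets the gradients, and $W$ causes the longer trial steps to be rejected.

*The term $U$.* Let

$$U(x)=\eta\|x\|^p\ \text{ in Case A},\qquad U(x)=\eta\int_0^{\|x\|^2}e^{-1/t}\,dt\ \text{ in Case B}.$$

This function is admissible and grows superlinearly. Choose $\eta>0$ so small that $\|\nabla U(x)\|\le1$ for $\|x\|\le12$ and

$$\|\nabla U(x_k)\|\le\epsilon_k\sigma_{k+1}/4,\quad k\ge0. \tag{3.6}$$

In Case A the left side is at most $C\eta\lambda^{(p-1)k}$ and the right side is at least $c\lambda^{(r^2-1)k}$. So (3.6) can be achieved because $p\ge r^2$. In Case B it can be achieved because the left side is at most $4\eta\exp(-\lambda^{-2k}/4)$.

*The term $G$.* Put

$$w_k=\epsilon_kv(\sigma_k)-\nabla U(x_k),\qquad \tau_k=\rho\lambda^k\epsilon_k\sigma_{k+1}/16.$$

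By (3.6) and Lemma 3.1, $\|w_k\|\le5\epsilon_k/4$, $\sum_k\|w_k\|\le1$, and

$$w_k^T(x_j-x_k)\le-2\tau_k,\quad j\ne k. \tag{3.7}$$

Letting $j\to\infty$ gives $w_k^Tx_k\ge2\tau_k$. Fix a convex function $\omega\in C^\infty(R)$ with $\omega=0$ on $(-\infty,-1]$ and $\omega'=1$ on $[0,\infty)$, and let

$$G=\sum_{k\ge0}G_k,\qquad G_k(x)=\tau_k\,\omega\big(w_k^T(x-x_k)/\tau_k\big).$$

Since $G_k(0)=0$ and $\|\nabla G_k\|\le\|w_k\|$, the sum is a convex $C^1$ function with $\|\nabla G\|\le1$. By (3.7), $\nabla G(x_k)=w_k$.

For each $j\ge1$, the derivatives of order $j$ satisfy

$$\sup\|D^jG_k\|\le C_j\epsilon_k(\lambda^k\sigma_{k+1})^{1-j}. \tag{3.8}$$

In Case B these bounds are summable in $k$ for every $j$, so $G\in C^\infty$.

In Case A, put $t_k=\lambda^{rk}$. Then (3.8) gives $\sup\|D^jG_k\|\le C_jt_k^{r-j}$, so $G\in C^m$, where $r=m+\nu$ as before. If $\nu<1$, summing two geometric series gives

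$$\|D^mG(x)-D^mG(x')\|\le C\sum_k\min\{t_k^\nu,\ t_k^{\nu-1}\|x-x'\|\}\le C\|x-x'\|^\nu.$$

If $\nu=1$, the derivatives $D^{m+1}G_k$ are uniformly bounded, and $D^{m+1}G_k$ vanishes outside the strip

$$S_k=\{x\mid-\tau_k\le w_k^T(x-x_k)\le0\}.$$

It then suffices to bound the number of strips containing a given point. For $k\ge1$, the coordinates of $w_k$ lie between fixed positive multiples of $\epsilon_k\sigma_k$ and of $-\epsilon_k$, respectively. By Lemma 3.1(ii), every $x\in S_k$ satisfies

$$\tau_k\le w_k^Tx\le w_k^Tx_k\le C\epsilon_k\sigma_k\lambda^k.$$

Thus $(\xi,z)\in S_k$ implies $A'\sigma_k\xi-z=A''\sigma_k\lambda^k$, with $A',A''$ in a fixed compact subinterval of $(0,\infty)$. The two largest of the numbers

$$\lambda^{(r-1)k}|\xi|,\qquad |z|,\qquad \lambda^{rk}$$

are therefore positive and within a fixed factor of each other. These are geometric sequences with three different ratios, so this happens for a number of indices $k$ that is bounded independently of $(\xi,z)$. The partial sums of $\sum_k D^{m+1}G_k$ are thus uniformly bounded, and $D^mG$ is Lipschitz. Hence $G\in\mathrm{Lip}(r)$ throughout Case A.

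*The term $W$.* Let

$$W(x)=A\max\{0,-\xi\}^r\ \text{ in Case A},\qquad W(x)=A\sum_{k\ge1}\lambda^k\sigma_k\,\omega\Big(-1-\frac{\xi}{c_0\lambda^k}\Big)\ \text{ in Case B}.$$

The first function is in $\mathrm{Lip}(r)$. The second is $C^\infty$, because $\sum_k\lambda^{k^2+k-jk}<\infty$ for every $j$. Both are convex and vanish for $\xi\ge0$. By Lemma 3.1(iii), $W(\tilde x_k)\ge cA\lambda^k\sigma_k$ in both cases. So we can fix $A>0$ with

$$W(\tilde x_k)>\alpha_k\|g_k\|^2/\rho,\quad k\ge1.$$

The resulting function $F$ is admissible, and $\nabla F(x_k)=\bar g+\nabla U(x_k)+w_k=g_k$. By convexity,

$$F(x_{k+1})-F(x_k)\le\alpha_kg_{k+1}^Td_k=\alpha_k(d_k^Ty_k-\|g_k\|^2),$$

so (3.4) follows from Lemma 3.1(i). The convex function $F-W$ has the same value and gradient as $F$ at $x_k$. Hence, for $k\geq1$,

$$F(\tilde x_k)\ge F(x_k)-\alpha_k\|g_k\|^2/\rho+W(\tilde x_k)>F(x_k).$$

Convexity along the search line now gives (3.5). □

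By Lemma 3.2, the method applied to $F$ from $x_0$ produces exactly the sequence $x_k\to0$, while $g_k\to\bar g$. To obtain an open set of starting points, we shall add three preliminary steps that lead all of them to the pair $(x_1,d_1)$.

We use the standard regularized maximum $M_\varepsilon(t_1,\ldots,t_N)$; see [4, Lemma I.5.18]. It is obtained by convolving $\max_it_i$, in each variable, with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. It has the following properties:

- it is smooth and convex, and its partial derivatives are nonnegative with sum one;
- $\max_it_i\le M_\varepsilon\le\max_it_i+\varepsilon$;
- $M_\varepsilon=t_i$ if $t_i\ge t_j+2\varepsilon$ for all $j\ne i$.

By the first property, if each of $F_1,\ldots,F_N$ satisfies $F_i(x')\ge F_i(x)+\nabla F_i(x)^T(x'-x)+c$ at a pair of points, then so does $M_\varepsilon(F_1,\ldots,F_N)$. This operation therefore preserves strict convexity and uniform convexity of degree $p$.

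**Lemma 3.3.** *Let $h$ be $C^\infty$ near a point $a\in R^2$, with $\nabla^2h(a)$ positive definite, and let $T$ be its affine tangent function at $a$. On any given bounded set, $T$ can be uniformly approximated by strongly convex functions $H\in C^\infty(R^2)$ that coincide with $h$ near $a$.*

*Proof.* For small $t>0$ let

$$\Gamma(x)=T(x)+t(\|x-a\|+\|x-a\|^2-t^2).$$

We have $h-\Gamma=t^3$ at $a$, and $\Gamma-h\ge t^3-O(t^4)$ on the circle $\|x-a\|=2t^2$. Set $H=M_{t^3/4}(h,\Gamma)$ inside this circle and $H=\Gamma$ elsewhere. Then $H=h$ near $a$ and $H=\Gamma$ near the circle, so $H$ is smooth. Its Hessian is uniformly positive definite, because this is true of $h$ on the disc and of $\Gamma$ away from $a$. Finally, $H-T=O(t)$ on bounded sets. □

We can now prove the nonconvergence theorem.

**Theorem 3.1.** *Let $\delta,\rho\in(0,1)$. Each of the following classes contains a function $f$ on $R^2$ with bounded level sets for which the method (1.2), (2.1), (2.2) converges to a nonstationary point from every point of a nonempty open set:*

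(a) *the functions in $\mathrm{Lip}(r)$ that are uniformly convex of degree $p$ on every disc, for any given $r>1$ and $p\ge\max\{2,r^2\}$;*

(b) *the strictly convex $C^\infty$ functions.*

*Proof.* Take $F$ from Lemma 3.2, in Case A for (a) and in Case B for (b). Use polar coordinates $x=x_1+\varrho u(\vartheta)$ centered at $x_1$. For $\vartheta$ near $\pi/4$, let $L(\vartheta)u(\vartheta)$ be the point where the line through $0$ with direction $u(\vartheta)$ meets the line through $g_1$ with direction $v(\vartheta+\varphi_1+\gamma_1)$. The function $L$ is smooth, and $L_0=L(\pi/4)=\|g_0\|\in(0,1)$.

Let $a_0,a_1,a_2$ be the points of the ray $\vartheta=\pi/4$ with $\varrho=L_0,5,10$. Note that $a_0=x_0$. Near these three points, respectively, define

$$h_0=C_0+\tfrac12\varrho^2,\qquad h_1=C_1+(5-L(\vartheta))(\varrho-5)+\Lambda(\varrho-5)^2,\qquad h_2=C_2+\tfrac12(\varrho-5)^2.$$

In the radial and tangential frame, their Hessians at $a_0,a_1,a_2$ are

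$$I,\qquad\begin{pmatrix}2\Lambda&-L'(\pi/4)/5\\-L'(\pi/4)/5&(5-L_0)/5\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&1/2\end{pmatrix}.$$

Fix $\Lambda$ so large that all three are positive definite.

The affine tangent function $T_i$ of $h_i$ at $a_i$ depends only on $\zeta=u(\pi/4)^T(x-x_1)$. The three slopes are $L_0<5-L_0<5$. For small $\varepsilon>0$, choose the real constants $C_i$ so that

$$T_0(a_0)=F(a_0)+\varepsilon,\qquad T_1(a_0)=F(a_0),\qquad T_2(a_1)=T_1(a_1)-\varepsilon.$$

We compare $F,T_0,T_1,T_2$ on the compact set $X=\{0,x_1,x_2,\ldots\}$ and at the points $a_i$.

- Since $T_0-\varepsilon$ is tangent to the strictly convex function $F$ at $a_0\notin X$, we have $F>T_0$ on $X$ for small $\varepsilon$.
- We have $T_0>T_1>T_2$ on the half-plane $\zeta\le L_0$, which contains $X$ and $a_0$. Thus $F$ is strictly the largest on $X$, and $T_0$ is strictly the largest at $a_0$.
- On the segment from $a_0$ to $a_2$ we have $W=0$ and $\|\nabla F\|\le3<5-L_0$. So, for small $\varepsilon$, $T_1$ is strictly the largest at $a_1$ and $T_2$ is strictly the largest at $a_2$.

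By Lemma 3.3, we may replace each $T_i$ by a smooth strongly convex function $H_i$, equal to $h_i$ near $a_i$, and keep these strict inequalities on $X\cup\{a_0,a_1,a_2\}$. For sufficiently small $\varepsilon'>0$, the function

$$f=M_{\varepsilon'}(F,H_0,H_1,H_2)$$

equals $F$ near $X$ and $h_i$ near $a_i$. It satisfies $f\ge F$ and is admissible.

Start the method at a point $(\varrho,\vartheta)$ near $a_2$, and suppose for the moment that the first three stepsizes equal one.

1. The first step leads to $(5,\vartheta)$, where the gradient is $(5-L(\vartheta))u(\vartheta)$. The angle in (3.1) is zero, so the next direction is the negative gradient.
2. The second step leads to $(L(\vartheta),\vartheta)$, where the gradient is $L(\vartheta)u(\vartheta)$. The angle is again zero.
3. The third step leads to $x_1$. By the definition of $L$, the gradient difference is a negative multiple of $v(\vartheta+\varphi_1+\gamma_1)$. The angle in (3.1) is therefore $\varphi_1+\gamma_1-\pi/2=\chi_0$, and the new direction is $d_1$.

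When the starting point is $a_2$, the first two steps decrease $f$ by $25-\varepsilon$ and $(5-L_0)^2-\varepsilon$. The squared gradient norms at their initial points are $25$ and $(5-L_0)^2$, so (2.2) holds strictly for small $\varepsilon$. It holds strictly at the third step by (3.4). By continuity, the three unit steps are accepted for all starting points in a neighborhood of $a_2$.

From $(x_1,d_1)$ onward, the method follows the sequence of Lemma 3.1. Indeed, (3.4) shows that $\alpha_k$ is accepted, while (3.5) and $f\ge F$ show that every larger trial stepsize is rejected. The iterates converge to $0$, and $\nabla f(0)=\lim g_k=\bar g\ne0$. □

The $C^2$ examples in Theorem 3.1 satisfy the hypotheses of [10, Theorem 2.1], so the strong Wolfe line search in that theorem cannot be replaced by Armijo backtracking. Combining Theorems 2.1 and 3.1 gives the exact thresholds.

**Corollary 3.1.** *Fix $n\ge2$, $p\ge2$ and $\delta,\rho\in(0,1)$. Consider all pairs $(f,x_0)$ satisfying Assumption 2.1 (i) and (ii).*

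(a) *The method converges to $x^*$ for all such pairs with $f\in C^2$ if and only if $p\le4$.*

(b) *Let $0<\nu\le1$. The method converges to $x^*$ for all such pairs with $f\in\mathrm{Lip}(1+\nu)$ if and only if $p<(1+\nu)^2$. For $p=2$ this condition is $\nu>\sqrt2-1$.*

*Proof.* Sufficiency is Theorem 2.1. For necessity when $n=2$, apply Theorem 3.1(a). In case (a), take $r=\sqrt p>2$, so that $\mathrm{Lip}(r)\subset C^2$. In case (b), take $r=1+\nu$. For $n>2$, add the sum of the squares of the remaining variables and start with these variables equal to zero. They then stay zero, and the iteration is unchanged. □

## References

[1] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Mathematical Programming, 195 (2022), pp. 553-603.

[2] J. Bruna, A. Nagel and S. Wainger, Convex hypersurfaces and Fourier transforms, Annals of Mathematics, 127 (1988), pp. 333-365.

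[3] W. Cheng and Z. Zhang, A truncated descent HS conjugate gradient method and its global convergence, Mathematical Problems in Engineering, 2009 (2009), Article ID 875097.

[4] J.-P. Demailly, Complex Analytic and Differential Geometry, online book, Institut Fourier, Grenoble, 2012.

[5] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[6] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[7] G. H. Liu, L. L. Jing, L. X. Han and D. Han, A class of nonmonotone conjugate gradient methods for unconstrained optimization, Journal of Optimization Theory and Applications, 101 (1999), pp. 127-140.

[8] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in Numerical Analysis, Lecture Notes in Mathematics 1066, Springer, Berlin, 1984, pp. 122-141.

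[9] L. Zhang, W. Zhou and D. Li, Some descent three-term conjugate gradient methods and their global convergence, Optimization Methods and Software, 22 (2007), pp. 697-711.

[10] L. Zhang and Y. Zhou, A note on the convergence properties of the original three-term Hestenes-Stiefel method, Advanced Modeling and Optimization, 14 (2012), no. 1.
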